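# The Price of Higher-Order Debiasing under Algorithmic Interference: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms test allocation algorithms by randomizing creators, although treated and control items then compete within one consideration set of size $K$. A debiased estimator built on a logit choice model corrects for this competition, but it needs fitted scores with error $o(n^{-1/4})$. Propensity weighting needs no fitted scores, but its variance is exponential in $K$. We determine what lies between the two.

We construct closed-form estimators that are Neyman orthogonal to any order. Each additional order multiplies the variance by about $K$, and a matching lower bound shows that no estimator avoids this cost. An experiment with $J$ treatment probabilities obtains $J$ orders for each factor of $K$. If the uniform error $\delta$ of the fitted model and the size $K$ are powers of $n$, and no item recurs too often, the minimax mean squared error is of order
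$$\min_{\ell\ge1}\big\{\delta^{2(J\ell+1)}+K^{\ell-1}/n\big\}.$$
When no fitted model is available, we find the limiting minimax error exactly. It is a step function of $\log n/\log K$ whose steps are given by Chebyshev polynomials.

## 1. Introduction

Platforms that sell promotional traffic must decide whether a new allocation algorithm should replace the current one for all creators. Their evidence usually comes from an experiment in which only some creators receive the new algorithm. Treated and control items compete for the same viewers, so comparing the two groups does not reveal the effect of a full launch.

Zhan et al. (2024) model this competition as a multinomial logit choice among $K$ items. They fit the scores with neural networks and remove the first-order effect of the fitting error by double machine learning. Their inference is valid when this error is $o(n^{-1/4})$, where $n$ is the number of viewer queries. They compare their estimator with augmented inverse propensity weighting (AIPW), which tolerates any fitting error but has variance exponential in $K$.

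A platform whose fitted model is good, but not that good, is served by neither method. This situation becomes more likely as traffic grows, because the required accuracy tightens with $n$ while errors from omitted features stay the same. We therefore ask how much variance a platform must accept for a given amount of protection against errors in its choice model.

We show that protection comes in discrete steps. A first-order correction has variance of order $1/n$, uniformly in $K$. A second-order correction costs $K/n$, a third-order correction costs $K^2/n$, and our correction of order $K$ is exactly AIPW. These costs are necessary for all estimators. In particular, as $K$ grows, an $n^{-1/4}$ fitting rate is necessary for mean squared error $O(1/n)$.

The exponent $1/4$ comes from the design. If the experiment uses $J$ different treatment probabilities, as in a ramp-up, then each factor of $K$ buys $J$ orders of protection, and no more. For uniformly accurate fits, the threshold becomes $n^{-1/(2J+2)}$.

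The paper has two main results. The first is the minimax risk around any bounded, nondegenerate fitted model, as a joint function of the sample size, the set size, the fitting error and the number of stages (Theorems 1 and 2). It comes with confidence intervals that allow items to recur across queries (Proposition 1). The second is the exact limiting risk when no fitted model is available (Theorem 3).

### 1.1. Related Literature

Our criterion is the structure-agnostic minimax risk of Balakrishnan et al. (2023), in which the analyst knows only that a black-box fit is close to the truth. They and Jin and Syrgkanis (2025) show that first-order debiasing is optimal for many functionals. Jin et al. (2025) improve on it in partially linear models with independent non-Gaussian treatment noise. Higher-order orthogonality is due to Mackey et al. (2018), and Bonhomme et al. (2024, 2026) give general constructions. It is thus known that orthogonality of order $r$ can relax the required rate to $n^{-1/(2r+2)}$. We determine its cost as the number of competing items grows. To our knowledge, neither our upper bound nor our lower bound on this cost was available.

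Our estimators use two ideas from network experiments. The weights for one treatment probability are those of Cortez-Rodriguez et al. (2023), and polynomial extrapolation across a rollout is due to Cortez et al. (2022). Both papers assume that outcomes are low-degree polynomials in the assignment, which logit exposure probabilities are not. We combine the two ideas through Hermite interpolation and apply them to pairwise residuals of the choice model. A related inflation of variance by neighborhood size arises for indirect effects in Li and Wager (2022). Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for network interference, and Johari and Murthy (2026) analyze the bias of one-sided designs. These papers do not study the error of a fitted choice model.

Our lower bounds follow the moment-matching method, as in Cai and Low (2011) and Wu and Yang (2019). The latter paper also uses Chebyshev extrapolation.

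## 2. Background on Creator-Side Experiments

We first describe the choice model and the design. We then define the error of a fitted model and illustrate the trade-off.

### 2.1. Choice Model and Target Estimand

A query $X$ records the viewer and a consideration set of $K\ge2$ distinct items from a countable catalog. Item $k$ has a control weight $a_k>0$, a treatment weight $b_k>0$ and a response rate $z_k\in[0,1]$. The vector $\theta=(a,b,z)$ is an unknown measurable function of $X$. In the notation of Zhan et al. (2024), $a=e^{s_0}$ and $b=e^{s_0+s_1}$, with the retrieved set regarded as part of the viewer query.

Given treatment statuses $W\in\{0,1\}^K$, the exposed item $k^*$ is drawn according to
$$\mathbb P(k^*=k\mid X,W)=\frac{a_k(1-W_k)+b_kW_k}{D(W)},\qquad D(W)=\sum_j\{a_j(1-W_j)+b_jW_j\}.$$
The response $Y$ is Bernoulli with mean $z_{k^*}$. Write $A=\sum_k a_k$ and $B=\sum_k b_k$. The global treatment effect is
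$$\tau=\mathbb E[Q_1-Q_0],\qquad Q_1=\frac1B\sum_k b_kz_k,\qquad Q_0=\frac1A\sum_k a_kz_k.$$

### 2.2. Randomization

The experiment has $J$ stages with distinct probabilities $q_1,\dots,q_J\in(0,1)$. In stage $s$, the catalog items have independent Bernoulli$(q_s)$ statuses. The $J$ assignments, denoted collectively by $\mathbf w$, may be coupled in any way, for instance by nesting the treated sets. The usual creator-side experiment has $J=1$.

The $n$ queries are i.i.d., and each receives an independent uniform stage $S$. Queries and stages are independent of $\mathbf w$. The observations $(X_i,S_i,W_i,k_i^*,Y_i)$ are i.i.d. given $\mathbf w$, but they are correlated unconditionally because items recur. Let $\pi$ be the largest probability with which any one item belongs to the consideration set.

### 2.3. Pilot Error and Minimax Risk

The analyst holds a fitted model $\hat\theta=(\hat a,\hat b,\hat z)$, which we call the *pilot*. It is obtained independently of the experiment and is treated as fixed. Hats denote quantities computed from the pilot, and $\hat p_k=\hat b_k/\hat B$.

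**Assumption 1 (Bounded Pilot).** For some $\Lambda\ge1$, all $\hat a_k$ and $\hat b_k$ lie in $[1/\Lambda,\Lambda]$, and all $\hat z_k$ lie in $[0,1]$.

**Assumption 2 (Nondegeneracy).** The law of $X$ has no atoms, and $v(X)=\sum_k\hat p_k(\hat z_k-\hat Q_1)^2$ satisfies $\mathbb E\,v(X)\ge v_0>0$.

The error on item $k$ is
$$r_k=\max\{|\log(a_k/\hat a_k)|,\ |\log(b_k/\hat b_k)|,\ |z_k-\hat z_k|\}.$$
For $n^{-1/2}\le\varepsilon\le\delta\le1$, define
$$\Theta(\varepsilon,\delta)=\Big\{\theta:\ \mathbb E\Big[\frac1K\sum_k r_k^2\Big]\le\varepsilon^2,\ \ \max_k r_k\le\delta\Big\},\qquad R=\inf_{\hat\tau}\sup_{\theta\in\Theta(\varepsilon,\delta)}\mathbb E(\hat\tau-\tau)^2.$$
Thus $\varepsilon$ is the $L_2$ error used in double machine learning and $\delta$ is the uniform error. The infimum is over all estimators, including those that know the law of $X$. We write
$$N_m=\sum_{j=0}^m\binom Kj,$$
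which is of order $K^m$ for fixed $m$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Lambda$, $v_0$ and $q_1,\dots,q_J$. They may change between occurrences.

### 2.4. Illustrating the Trade-Off

The following heuristic explains the results. Suppose that the pilot assigns equal weights to all items, while treatment actually multiplies weights by a factor $1+u$ that varies across queries. If a fraction $p$ of the set is treated, a treated item is exposed with probability $p(1+u)/(1+pu)$. Engagement with treated items then overrepresents queries with large $u$. The distortion disappears at $p=1$, so the analyst must extrapolate in $p$.

Within a stage, the treated fraction moves by only about $K^{-1/2}$. The $m$th derivative in $p$ therefore leaves a signal of size $K^{-m/2}$, and estimating it costs variance $K^m/n$. Derivatives of orders $0,\dots,\ell-1$ at $J$ points determine a polynomial of degree $J\ell-1$. This suggests that variance $K^{\ell-1}/n$ buys $J\ell$ orders of correction.

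## 3. Estimation and Inference Procedure

### 3.1. Higher-Order Debiased Estimators

Fix a level $\ell\ge1$. Let $\omega(x)=\prod_s(x-q_s)^\ell$, and define the Hermite extrapolation coefficients
$$c_{s,m}=\operatorname*{Res}_{x=q_s}\frac{(x-q_s)^m\,\omega(1)}{(1-x)\,\omega(x)},\qquad 0\le m<\ell.$$
When $J=1$, they are $c_{1,m}=(1-q_1)^m$. Let $H_m$ be the elementary symmetric polynomial of degree $m$, with $H_0=1$. For a set $I$ of one or two items, put
$$G_I=J\prod_{j\in I}\frac{W_j}{q_S}\ \sum_{m<\ell}c_{S,m}\,H_m\Big(\Big(\frac{W_j-q_S}{q_S(1-q_S)}\Big)_{j\notin I}\Big).$$
The score for global treatment is
$$\psi^{(1)}=\hat Q_1+\Big(\frac{\hat D(W)}{\hat B}\Big)^{J\ell}\Big[G_{\{k^*\}}(Y-\hat z_{k^*})+\sum_{j\ne k^*}\hat p_j\,G_{\{j,k^*\}}(\hat z_{k^*}-\hat z_j)\Big].\tag{1}$$
Define $\psi^{(0)}$ by exchanging $\hat a$ with $\hat b$, $W$ with $1-W$, and $q_s$ with $1-q_s$. The estimator $\hat\tau_\ell$ is the sample mean of $\psi=\psi^{(1)}-\psi^{(0)}$.

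The first term in brackets corrects the response model. The second compares the exposed item with each treated competitor and corrects the choice model. In a given stage, the nonzero weights depend on $W$ only through the number of treated items, and no Hessian is inverted.

For $J=1$ and $\ell=K$, every $G_I$ equals $q_1^{-K}\mathbf 1\{W=\mathbf 1\}$. Then (1) becomes $\hat Q_1+q_1^{-K}\mathbf 1\{W=\mathbf 1\}(Y-\hat Q_1)$, which is the AIPW score.

### 3.2. Error Bounds under Correlated Samples

**Theorem 1 (Bias and Variance).** *Under Assumption 1, for every $\ell\ge1$ and every $\theta\in\Theta(\varepsilon,\delta)$,*
$$|\mathbb E\hat\tau_\ell-\tau|\le C^\ell\varepsilon^2\delta^{J\ell-1}\mathbf 1\{J\ell<K\},\qquad \operatorname{Var}(\hat\tau_\ell)\le C^\ell N_{\ell-1}\Big(\frac1n+\pi\varepsilon^2\Big).$$

Appendix A contains the proof. The bias has order $J\ell+1$ in the pilot error, so the score is orthogonal to order $J\ell$. The constants do not depend on $K$. Recurring items do not affect the rate when $n\pi\varepsilon^2\le1$.

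**Proposition 1 (Asymptotic Normality).** *Fix $\ell$ and the design, and suppose that Assumptions 1 and 2 hold with fixed constants. The pilot, the law of $X$, the size $K\ge\ell$ and $\theta\in\Theta(\varepsilon,\delta)$ may vary with $n$. Suppose that*
$$\varepsilon\to0,\qquad n\pi\varepsilon^2\to0,\qquad n\varepsilon^4\delta^{2J\ell-2}/K^{\ell-1}\to0.$$
*Then $\operatorname{Var}(\psi)\asymp K^{\ell-1}$ and $\sqrt n(\hat\tau_\ell-\tau)/\hat V^{1/2}\Rightarrow\mathcal N(0,1)$, where $\hat V$ is the sample variance of $\psi$.*

The proof is in Appendix C. Provided that items do not recur too often, any polynomial rate of uniform convergence of the pilot thus permits valid inference at a variance polynomial in $K$.

## 4. Minimax Analysis

We now show that the variance in Theorem 1 cannot be avoided. We then consider a platform that has no pilot.

### 4.1. The Minimax Risk with a Pilot

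Let $\ell^*$ be the smallest $\ell\ge1$ such that $J\ell\ge K$ or $\varepsilon^4\delta^{2J\ell-2}\le N_\ell/n$. Set
$$\Psi=\varepsilon^4\delta^{2J\ell^*-2}\mathbf 1\{J\ell^*<K\}+N_{\ell^*-1}/n.$$

**Theorem 2 (Minimax Risk).** *Under Assumptions 1 and 2, $R\ge c/n$ and*
$$R\ge c^m\min\{\varepsilon^4\delta^{2Jm-2},\ N_m/n\},\qquad 1\le m\le K.\tag{2}$$
*If also $n\pi\varepsilon^2\le1$, then*
$$c^{\ell^*}\Psi\le R\le C^{\ell^*}\Psi,$$
*and $\hat\tau_{\ell^*}$ attains the upper bound.*

Appendix B contains the proof. The level $\ell^*$ stays bounded if either $\delta$ or $1/K$ is polynomially small in $n$. The bounds then agree up to constants. Three consequences follow, each under $n\pi\varepsilon^2\le1$.

First, let $\varepsilon=\delta=n^{-\alpha}$ with $0<\alpha\le1/2$, and let $K\asymp n^\kappa$ with $\kappa>0$. Then
$$R\asymp\min_{\ell\ge1}\big\{n^{-2\alpha(J\ell+1)}+n^{\kappa(\ell-1)-1}\big\}.$$

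Second, suppose that $K\to\infty$, however slowly. Theorem 1 with $\ell=1$ and (2) with $m=1$ give
$$R=O(1/n)\quad\Longleftrightarrow\quad\varepsilon^2\delta^{J-1}=O(n^{-1/2}).$$
For one stage this reads $\varepsilon=O(n^{-1/4})$, so the exponent required by Zhan et al. (2024) cannot be improved uniformly in $K$. For $J$ stages and $\varepsilon\asymp\delta$, the threshold is $n^{-1/(2J+2)}$.

Third, for $J=1$, the first-order rate $\varepsilon^4+1/n$ is minimax whenever $\varepsilon^4\le K/n$. If instead $\varepsilon^4\gg K/n$ and $\delta\to0$, then $\hat\tau_2$ achieves a strictly faster rate.

### 4.2. The Exact Risk without a Pilot

Consider a single experiment with $q_1=1/2$. Fix $t\in(0,1)$ and $\Lambda\ge3$. The platform knows only that every query satisfies
$$|B-A|\le t(A+B),\qquad a_k\le\Lambda A/K,\qquad b_k\le\Lambda B/K.\tag{3}$$
For large $K$, the treated share of exposure is approximately $B/(A+B)$. The first condition places this ratio between $(1-t)/2$ and $(1+t)/2$. The other two prevent any item from dominating. Let $R_t$ be the minimax mean squared error over this class, and let $T_\ell$ be the Chebyshev polynomial of degree $\ell$.

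**Theorem 3 (Exact Limiting Risk).** *Fix $\ell\ge1$, and suppose that the law of $X$ has no atoms. Let $K\to\infty$ with $n/K^{\ell-1}\to\infty$, $n/K^\ell\to0$ and $\pi K^{\ell-1}\to0$. Then*
$$\sqrt{R_t}\ \longrightarrow\ \Delta_\ell:=\frac1{T_\ell(1/t)+T_{\ell-1}(1/t)}.$$

The proof is in Appendix D. For example, if the treated share lies between 25% and 75% in every query, the successive steps are $1/3,\ 1/9,\ 1/33,\ 1/123,\dots$. Between consecutive powers of $K$, additional data do not reduce the limiting worst-case error.

An optimal estimator is explicit. Define a polynomial $f$ and coefficients $\beta_m$ by
$$f(x)=\Delta_\ell\{T_\ell(x/t)+T_{\ell-1}(x/t)\},\qquad 1-f(x)=(1-x)\sum_{m<\ell}\beta_mx^m.$$
With $\sigma_j=2W_j-1$, take the sample mean of
$$\phi=(2Y-1)\,\sigma_{k^*}\sum_{m<\ell}\beta_m\,H_m\big((\sigma_{k^*}\sigma_j)_{j\ne k^*}\big).\tag{4}$$
This score uses only the response, the arm of the exposed item and the number of treated items in the set. For $\ell=1$, it gives the Horvitz–Thompson difference in means of $Y-1/2$, divided by $1+t$.

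### 4.3. Scope and Assumptions

The logit form is maintained throughout, and the stages share one query distribution and one $\theta$. The pilot must be independent of the assignments, so cross-fitting on queries that share items is not covered. The level $\ell^*$ depends on $(\varepsilon,\delta)$, and we do not select it from the data. Smoothness assumptions on $\theta$ could permit faster rates. Finally, when $\ell^*$ diverges, Theorem 2 leaves a gap that is exponential in $\ell^*$.

## 5. Conclusion

First-order debiasing and propensity weighting are the two ends of one family of estimators. In a standard creator-side experiment, each step along this family removes one power of the pilot error and costs a factor of about $K$ in variance. No estimator makes a better exchange. A platform can improve the exchange through its design, since $J$ treatment probabilities remove $J$ powers for the same factor. Data from the intermediate stages of a ramp-up therefore protect against errors in the choice model.

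## References

Balakrishnan S, Kennedy EH, Wasserman L (2023) The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme S, Jochmans K, Newey WK, Weidner M (2026) Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme S, Jochmans K, Weidner M (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2).

Cortez M, Eichhorn M, Yu CL (2022) Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

Cortez-Rodriguez M, Eichhorn M, Yu CL (2023) Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553.

Jin J, Mackey L, Syrgkanis V (2025) It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

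Jin J, Syrgkanis V (2025) Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Johari R, Murthy A (2026) One-sided randomization in two-sided platform experiments: Which side should be randomized? arXiv:2611.16406.

Kandiros V, Harshaw C, Sävje F (2026) A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa V, Airoldi EM (2026) Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Li S, Wager S (2022) Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50(4).

Mackey L, Syrgkanis V, Zadik I (2018) Orthogonal machine learning: Power and limitations. *Proceedings of Machine Learning Research* 80.

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2).

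Zhan R, Han S, Hu Y, Jiang Z (2024) Estimating treatment effects under algorithmic interference: A structured neural networks approach. arXiv:2406.14380.

## Appendix A: Proof of Theorem 1 (Bias and Variance)

By symmetry, it suffices to treat $\psi^{(1)}$. In Steps I and II we condition on $X$ and divide all true and pilot weights by $\hat B$. Then $\hat B=1$, every weight is at most $e\Lambda^2/K$, and $D$ and $\hat D$ lie in $[(e\Lambda^2)^{-1},e\Lambda^2]$ on the whole cube $[0,1]^K$. Write $d=J\ell$ and $\bar r=K^{-1}\sum_kr_k$.

### A.1. Step I: Properties of the Weights

For a function $g$ of $W$, let $g_I(p)$ be its mean when the coordinates in $I$ equal one and the others are independent Bernoulli$(p)$. The likelihood ratio of Bernoulli$(p)$ to Bernoulli$(q)$ is $1+(p-q)(W_j-q)/\{q(1-q)\}$. Multiplying over $j\notin I$ and expanding in $p-q$ gives
$$\mathbb E[G_Ig]=\sum_s\sum_{m<\ell}c_{s,m}\frac{g_I^{(m)}(q_s)}{m!}=\sum_s\operatorname*{Res}_{x=q_s}\frac{g_I(x)\,\omega(1)}{(1-x)\,\omega(x)}.$$
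If $\deg g_I<d$, the rational function is $O(|x|^{-2})$ at infinity, so its residues sum to zero. Its residue at $1$ is $-g_I(1)$. Since $\deg g_I\le K-1$ always holds,
$$\mathbb E[G_Ig]=g(\mathbf 1)\quad\text{if }g\text{ is a polynomial of degree}<d,\text{ or if }d\ge K.\tag{5}$$

Integration over a small fixed circle around $q_s$ gives $|c_{s,m}|\le C^\ell$. Distinct products of the centered variables $W_j-q_s$ are orthogonal, so
$$\mathbb E\,G_I^2\le C^\ell N_{\ell-1}.\tag{6}$$

For smooth $g$ on $[0,1]^K$, define
$$\|g\|=\sum_{\mathcal T\subseteq\{1,\dots,K\}}t_0^{|\mathcal T|}\sup|\partial_{\mathcal T}g|,\qquad t_0=\frac1{2e^2\Lambda^4},$$
where $\partial_{\mathcal T}$ differentiates once in each coordinate of $\mathcal T$. The Leibniz rule gives $\|gg'\|\le\|g\|\,\|g'\|$.

The quantity $g_I^{(m)}(p)/m!$ is the sum, over $m$-sets $\mathcal T$ disjoint from $I$, of the expected mixed difference of $g$ in the coordinates $\mathcal T$. Each mixed difference is an average of $\partial_{\mathcal T}g$. Therefore
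$$|\mathbb E[G_Ig]|\le C^\ell\|g\|.\tag{7}$$

### A.2. Step II: Bias

Put $F=\hat D^d/D$, and define
$$\gamma_{\{k\}}=b_k(z_k-\hat z_k),\qquad\gamma_{\{j,k\}}=(b_k\hat b_j-b_j\hat b_k)(\hat z_k-\hat z_j).$$
We have $|\gamma_{\{k\}}|\le Cr_k/K$ and $|\gamma_{\{j,k\}}|\le C(r_j+r_k)/K^2$. Hence $\sum_I|\gamma_I|\le C\bar r$, where the sum is over singletons and unordered pairs.

The weight $G_I$ vanishes unless all items of $I$ are treated. Averaging (1) over $(k^*,Y)$ and collecting the two terms of each pair gives
$$\mathbb E[\psi^{(1)}\mid X,S,W]-\hat Q_1=F\sum_I\gamma_IG_I.\tag{8}$$
Also, $\sum_I\gamma_I=\sum_kb_k(z_k-\hat Q_1)=B(Q_1-\hat Q_1)$ and $F(\mathbf 1)=1/B$. Thus
$$\mathbb E[\psi^{(1)}\mid X]-Q_1=\sum_I\gamma_I\{\mathbb E[G_IF]-F(\mathbf 1)\}.$$
By (5), this is zero if $d\ge K$.

In general, let $Z=\hat D-D$, so that
$$F=\sum_{j<d}\hat D^{\,d-1-j}Z^j+Z^d/D.$$
The first sum is a polynomial of degree less than $d$ and contributes no bias. The function $Z$ is affine and satisfies $\|Z\|\le C\bar r$. Moreover,
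$$\sum_{|\mathcal T|=m}\sup|\partial_{\mathcal T}(1/D)|\le\frac{(\sum_k|b_k-a_k|)^m}{(\min D)^{m+1}}\le(e\Lambda^2)^{2m+1},$$
so $\|1/D\|\le2e\Lambda^2$. Hence $\|Z^d/D\|\le C^\ell\bar r^{\,d}$. This norm also bounds the value of $Z^d/D$ at $\mathbf 1$, so (7) yields
$$|\mathbb E[\psi^{(1)}\mid X]-Q_1|\le C^\ell\bar r^{\,d+1}.\tag{9}$$
The bias bound follows from $\mathbb E\,\bar r^{\,d+1}\le\delta^{d-1}\varepsilon^2$.

### A.3. Step III: Variance

**Lemma 1 (Recurring Items).** *Every square-integrable $g(X,S,W)$ satisfies $\operatorname{Var}(\mathbb E[g\mid\mathbf w])\le\pi\,\mathbb Eg^2$.*

*Proof.* Fix a stage $s$. Expand $g(X,s,\cdot)$ in the orthonormal product basis for Bernoulli$(q_s)$ variables, indexed by finite sets $\mathcal T$ of catalog items. The coefficient $g_{\mathcal T}(X)$ vanishes unless $\mathcal T$ lies in the consideration set. For nonempty $\mathcal T$, that event has probability at most $\pi$. By Parseval and Cauchy–Schwarz, the variance of the average of $g$ over $X$ is
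$$\sum_{\mathcal T\ne\emptyset}(\mathbb Eg_{\mathcal T})^2\le\pi\sum_{\mathcal T}\mathbb Eg_{\mathcal T}^2=\pi\,\mathbb E[g^2\mid S=s].$$
The variance of an average over stages is at most the average of the variances. ∎

Exposure probabilities are at most $C/K$. Equations (1) and (6) and Jensen's inequality therefore give $\mathbb E(\psi^{(1)})^2\le C^\ell N_{\ell-1}$. By (6) and Minkowski's inequality, the right side of (8) has second moment at most $C^\ell N_{\ell-1}\varepsilon^2$. Since $\mathbb E[\hat Q_1\mid\mathbf w]$ is constant, Lemma 1 gives
$$\operatorname{Var}(\mathbb E[\psi^{(1)}\mid\mathbf w])\le C^\ell N_{\ell-1}\pi\varepsilon^2.\tag{10}$$
The observations are i.i.d. given $\mathbf w$, so the law of total variance completes the proof. ∎

## Appendix B: Proof of Theorem 2 (Minimax Risk)

We may restrict estimators to $[-1,1]$, which contains $\tau$.

### B.1. Step I: Reduction to Mixtures

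A *mixture* is a model in which query $i$ has nuisance vector $\vartheta(X_i,\xi_i)$. Here $\vartheta$ is measurable, and the $\xi_i$ are independent unobserved uniform variables. Its target is $\mathbb E[Q_1-Q_0]$, averaged over both $X$ and $\xi$.

**Lemma 2 (Mixtures).** *Suppose that a mixture satisfies $\max_kr_k\le\delta$ and $\mathbb E[K^{-1}\sum_kr_k^2]<\varepsilon^2$. The risk of any estimator under this mixture is at most its worst-case risk over $\Theta(\varepsilon,\delta)$. The same holds for the class (3) and mixtures that satisfy (3).*

*Proof.* Partition the query space into $L$ cells of equal probability. Draw one independent uniform variable for each cell, and set $\theta(x)=\vartheta(x,\xi_{\mathrm{cell}(x)})$. With probability at least $1-n^2/L$, the queries occupy distinct cells. On this event, the data have the same law as under the mixture.

The target and the mean squared pilot error of this random $\theta$ are averages of $L$ independent bounded variables. As $L\to\infty$, they converge in probability to their values under the mixture. Hence $\theta$ belongs to the class with probability tending to one. The loss is bounded, so the claim follows. ∎

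### B.2. Step II: Two Mixtures That Are Hard to Distinguish

Let $\mathbb E_0$ denote expectation when the pilot is the truth.

**Lemma 3 (Construction).** *Let $0\le m\le K$, $0<h\le1/4$ and $0<\lambda\le1$. There are two mixtures with $a=\hat a$ and $z=\hat z$ that have the following properties.*

*(i) All $r_k$ are at most $2h$, and all vanish with probability at least $1-\lambda$.*

*(ii) The targets satisfy $|\tau_+-\tau_-|\ge c^{m+1}\lambda h^{Jm+1}$.*

*(iii) The likelihood ratios $L_\pm$ of one observation relative to the pilot satisfy $L_\pm\ge1/2$ and*
$$\mathbb E_0(L_+-L_-)^2\le C^{m+1}\lambda^2h^{2Jm+2}/N_m.$$

*Proof.* Condition on $X$ and let $\zeta_k=\hat z_k-\hat Q_1$, so that $\sum_k\hat b_k\zeta_k=0$. For $u\in[0,h]$ and $|\eta|\le h$, consider
$$b_k=\hat b_k(1+u+\eta\zeta_k).$$
Then $r_k\le2h$, the value $Q_0$ is unchanged, and $Q_1=\hat Q_1+\eta\,v(X)/(1+u)$. The likelihood ratio is
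$$L(u,\eta)=\frac{1+W_{k^*}(u+\eta\zeta_{k^*})}{1+uP+\eta U}\ge\frac12,\qquad P=\frac{\sum_j\hat b_jW_j}{\hat D(W)},\qquad U=\frac{\sum_j\hat b_jW_j\zeta_j}{\hat D(W)}.$$

*Concentration.* Let $P_s=q_s\hat B/\{q_s\hat B+(1-q_s)\hat A\}$, which is at most $1-c$. In stage $s$, both $\hat D\,(P-P_s)$ and $\hat D\,U$ are sums of $K$ independent bounded terms with total mean zero. Also $\hat D\ge K/\Lambda$. Put $\rho=|P-P_S|+|U|$, and let $\tilde P$ equal $P$ if $P>0$ and $1$ otherwise. With the convention $0^0=1$, Hoeffding's inequality gives
$$\mathbb E\rho^{4m}\le(Cm/K)^{2m},\qquad\mathbb E\tilde P^{-4}\le C.\tag{11}$$
For the second bound, note that $\tilde P\ge1/(\Lambda^2K)$ always, and that $\tilde P\ge q_S/(2\Lambda^2)$ except with probability at most $e^{-cK}$.

*The mixtures.* Let $M=Jm$ and $\Omega(u)=\prod_s(1+uP_s)^m$. Take nodes $u_i=ih/M$ for $0\le i\le M$, with divided-difference weights $w_i=\prod_{j\ne i}(u_i-u_j)^{-1}$. If $M=0$, take $u_0=0$ and $w_0=1$. We have
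$$\sum_i|w_i|=\frac{(2M/h)^M}{M!}\le(2e/h)^M,\qquad 1\le\Omega(u_i)\le2^M.$$
Hence the numbers $\nu_i=(h/(4e))^Mw_i\Omega(u_i)$ satisfy $\sum_i|\nu_i|\le1$.

Mixture $\pm$ selects $(u,\eta)=(u_i,\pm h\operatorname{sgn}\nu_i)$ with probability $\lambda|\nu_i|$, and selects $(0,0)$ otherwise. This gives (i).

*A divided-difference identity.* Whenever the denominators are nonzero,
$$\Phi(P,\gamma):=\sum_i\frac{w_i\Omega(u_i)}{\gamma+u_iP}=\frac{\prod_s(\gamma P_s-P)^m}{\prod_i(\gamma+u_iP)}.\tag{12}$$
Indeed, for $P\ne0$, the function $\Omega(u)/(\gamma+uP)$ equals $\Omega(-\gamma/P)/(\gamma+uP)$ plus a polynomial of degree less than $M$. The divided difference annihilates the polynomial and maps $1/(\gamma+uP)$ to $(-P)^M/\prod_i(\gamma+u_iP)$. The case $P=0$ follows by continuity.

*Separation.* The formula for $Q_1$ gives
$$\tau_+-\tau_-=2\lambda h\,(h/(4e))^M\,\mathbb E[v(X)\Phi(1,1)].$$
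By (12), $\Phi(1,1)$ has the constant sign $(-1)^M$ and absolute value at least $c^{m+1}$. Assumption 2 gives (ii).

*Closeness.* Put $\gamma=1+\eta U$. If $W_{k^*}=0$, then $L(u,\eta)=1/(\gamma+uP)$. If $W_{k^*}=1$, then $P>0$ and
$$L(u,\eta)=\frac1P+\frac{1+\eta\zeta_{k^*}-\gamma/P}{\gamma+uP}.$$
The term $1/P$ does not depend on $\eta$. Consequently,
$$L_+-L_-=\lambda\,(h/(4e))^M\{\Gamma(h)-\Gamma(-h)\},$$
where $\Gamma(\eta)=\Phi(P,\gamma)$ in the first case and $\Gamma(\eta)=(1+\eta\zeta_{k^*}-\gamma/P)\Phi(P,\gamma)$ in the second.

For complex $|\eta|\le1/2$, we have $|\gamma+u_iP|\ge1/2$ and $|\gamma P_s-P|\le2$ for every $s$. For the realized stage, we also have $|\gamma P_S-P|\le\rho$. By (12), $\Gamma$ is analytic on this disk and is bounded there by $C^{m+1}\rho^m/\tilde P$. The Schwarz lemma, applied to $\Gamma(\eta)-\Gamma(-\eta)$, gives
$$|L_+-L_-|\le C^{m+1}\lambda h^{M+1}\rho^m/\tilde P.$$
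Now (iii) follows from Cauchy–Schwarz, (11), and the bound $N_m\le(eK/m)^m$ for $1\le m\le K$. ∎

### B.3. Step III: The Risk Bounds

Given the queries, stages and assignments, the pairs $(k_i^*,Y_i)$ are independent under either mixture. By the chain rule, the Kullback–Leibler divergence between the two laws of the full data is at most
$$n\,\mathbb E_0[(L_+-L_-)^2/L_-].$$
This holds however often items recur. Take $h=\delta/4$ and
$$\lambda=\min\Big\{\frac{\varepsilon^2}{\delta^2},\ \frac{\sqrt{N_m/n}}{C_1^{m+1}h^{Jm+1}}\Big\},$$
with $C_1$ large enough that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Le Cam's two-point inequality shows that every estimator has risk at least $(\tau_+-\tau_-)^2/16$ under one of the mixtures. Both mixtures have mean squared pilot error at most $\varepsilon^2/4$, so Lemma 2 gives (2). For $m=0$, the same argument on the subclass $\Theta(\varepsilon,\varepsilon)$ gives $R\ge c\min\{\varepsilon^2,1/n\}=c/n$.

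It remains to compare these bounds with $\Psi$. If the first term of $\Psi$ is nonzero, it equals the minimum in (2) for $m=\ell^*$. If $\ell^*\ge2$, the second term equals that minimum for $m=\ell^*-1$, by the minimality of $\ell^*$. If $\ell^*=1$, the second term is $1/n$. Thus $R\ge c^{\ell^*}\Psi$. The upper bound is Theorem 1. ∎

## Appendix C: Proof of Proposition 1 (Asymptotic Normality)

Constants may now depend on $\ell$. Write $V=\operatorname{Var}(\psi)$. Appendix A gives $V\le CK^{\ell-1}$.

### C.1. Step I: The Variance Is Nondegenerate

Let $\bar\psi$ be $\psi$ with $Y$ replaced by $\hat z_{k^*}$. Apply Lemma 3 with $m=\ell-1$ and $\lambda=1$. Under those mixtures, $\psi$ and $\bar\psi$ have the same mean. By (9), Lemma 3 and Cauchy–Schwarz,
$$ch^{Jm+1}-Ch^{J\ell+1}\le|\mathbb E_0[\bar\psi(L_+-L_-)]|\le Ch^{Jm+1}\{\operatorname{Var}_0(\bar\psi)/N_m\}^{1/2}.$$
Letting $h\to0$ gives $\operatorname{Var}_0(\bar\psi)\ge cK^{\ell-1}$.

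Under $\theta$, the density of $(X,S,W,k^*)$ relative to the pilot is at least $e^{-2}$. The same lower bound therefore holds under $\theta$. By (6), the difference between $\mathbb E[\psi\mid X,S,W,k^*]$ and $\bar\psi$ has second moment at most $C\varepsilon^2K^{\ell-1}$. Since $\varepsilon\to0$, we obtain $V\ge cK^{\ell-1}$ for large $n$.

### C.2. Step II: The Limit Distribution

Expand the fourth power of the sum in $G_I$. A product has nonzero mean only if each index occurs at least twice, so it involves at most $2(\ell-1)$ indices. Hence $\mathbb EG_I^4\le CK^{2\ell-2}$, and $\chi=(\psi-\mathbb E\psi)/\sqrt V$ satisfies $\mathbb E\chi^4\le C$.

By (10), $\sqrt n\,\mathbb E[\chi\mid\mathbf w]\to0$ in probability. Since $n\varepsilon^2\ge1$, we also have $\pi\to0$. Lemma 1, applied to $\mathbb E[\chi^2\mid X,S,W]$, then gives $\mathbb E[\chi^2\mid\mathbf w]\to1$ in probability. Finally, $\mathbb E[\chi^4\mid\mathbf w]=O_p(1)$.

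Conditionally on $\mathbf w$, the Berry–Esseen theorem gives $n^{-1/2}\sum_i\chi_i\Rightarrow\mathcal N(0,1)$, and Chebyshev's inequality gives $\hat V/V\to1$ in probability. The bias is $o(\sqrt{V/n})$ by Theorem 1. ∎

## Appendix D: Proof of Theorem 3 (Exact Limiting Risk)

Constants may now depend on $\ell$, $t$ and $\Lambda$. Rescale each query so that $A=1-x$ and $B=1+x$, where $|x|\le t$. Put $y_w=2Q_w-1\in[-1,1]$ for $w=0,1$. Then $\tau=\mathbb E[y_1-y_0]/2$.

### D.1. Step I: Upper Bound

Condition on $X$. Let $g_1,\dots,g_j$ be a fixed number of linear forms in $\sigma$ with coefficients $O(1/K)$. Then
$$\mathbb E\Big[H_m(\sigma)\prod_{i\le j}g_i(\sigma)\Big]=\mathbf 1\{j=m\}\prod_{i\le j}g_i(\mathbf 1)+O(K^{-1/2}).\tag{13}$$
For $j<m$, the expectation is zero by orthogonality. For $j=m$, it is the sum of products of coefficients over distinct indices, and the omitted terms with repeated indices total $O(1/K)$. For $j>m$, apply Hölder's inequality, using $\|H_m\|_2\le K^{m/2}$ and $\|g_i\|_p=O(K^{-1/2})$ for every fixed $p$.

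Write $D=1+\Xi(\sigma)$, where $\Xi(\sigma)=\sum_k\sigma_k(b_k-a_k)/2$ and $\Xi(\mathbf 1)=x$. Let
$$g(\sigma)=\tfrac12\sum_k\sigma_kb_k(2z_k-1),\qquad\mu=g(\mathbf 1)=y_1(1+x)/2.$$
Then
$$\mathbb E[(2Y-1)W_{k^*}\mid X,W]=\frac{\mu+g}{1+\Xi}=(\mu+g)\sum_{j<\ell}(-\Xi)^j+\frac{\mu+g}{1+\Xi}(-\Xi)^\ell.$$
The last term is at most $|\Xi|^\ell$ in absolute value. For $m<\ell$, Cauchy–Schwarz and (13) therefore give
$$\mathbb E[(2Y-1)W_{k^*}H_m(\sigma)\mid X]=\mu\{(-x)^m+\mathbf 1\{m\ge1\}(-x)^{m-1}\}+O(K^{-1/2}).$$
Let $\sigma_{-k}$ omit coordinate $k$. The identity $H_m(\sigma)=H_m(\sigma_{-k})+\sigma_kH_{m-1}(\sigma_{-k})$ and induction on $m$ yield
$$\mathbb E[(2Y-1)W_{k^*}H_m(\sigma_{-k^*})\mid X]=\mu(-x)^m+O(K^{-1/2}).$$
The control arm is obtained by replacing $(\sigma,x,y_1)$ with $(-\sigma,-x,y_0)$. Substitution in (4) gives
$$\mathbb E[\phi\mid X]=\frac{y_1-y_0}2-\frac{y_1f(-x)-y_0f(x)}2+O(K^{-1/2}).$$
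The polynomials $T_\ell$ and $T_{\ell-1}$ have opposite parity, so
$$|f(x)|+|f(-x)|=2\Delta_\ell\max\{|T_\ell(x/t)|,|T_{\ell-1}(x/t)|\}\le2\Delta_\ell.$$
The bias is thus at most $\Delta_\ell+o(1)$, uniformly over the class.

Since $|H_m(\sigma_{-k})|\le\sum_{j\le m}|H_j(\sigma)|$, we have $\mathbb E\phi^2=O(K^{\ell-1})$. By Lemma 1, the sample mean has variance $O(K^{\ell-1}(1/n+\pi))=o(1)$. Hence $\limsup R_t\le\Delta_\ell^2$.

### D.2. Step II: A Least Favorable Distribution

For $j\ge1$, consider Lagrange extrapolation of polynomials of degree at most $j$ from the nodes $t\cos(i\pi/j)$, $0\le i\le j$, to the point $1$. (In this formula only, $\pi$ is the usual constant.) The weights alternate in sign, as do the values $\pm1$ of $T_j(x/t)$ at the nodes. Their absolute values therefore sum to $T_j(1/t)$. For $j=0$, use one node with weight one.

The even and odd parts of a polynomial $g$ of degree at most $\ell$ have degrees at most $\ell$ and $\ell-1$, in some order. Extrapolating each part separately gives finitely supported signed measures $\lambda_{\rm e}$ and $\lambda_{\rm o}$ on $[-t,t]$ such that, for all such $g$,
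$$\int g\,d\lambda_{\rm e}=\frac{g(1)+g(-1)}2,\qquad\int g\,d\lambda_{\rm o}=\frac{g(1)-g(-1)}2.$$
Their total variation norms sum to at most $1/\Delta_\ell$.

Draw $x$ from a finitely supported probability measure on $[-t,t]$ that is at least $\Delta_\ell(|\lambda_{\rm e}|+|\lambda_{\rm o}|)$. Let $y_1(x)$ and $y_0(x)$ be the densities of $\Delta_\ell(\lambda_{\rm e}-\lambda_{\rm o})$ and $-\Delta_\ell(\lambda_{\rm e}+\lambda_{\rm o})$ with respect to this measure. Both lie in $[-1,1]$, and
$$\mathbb E[y_1g(x)]=\Delta_\ell\,g(-1),\qquad\mathbb E[y_0g(x)]=-\Delta_\ell\,g(1)\qquad(\deg g\le\ell).\tag{14}$$

### D.3. Step III: Lower Bound

Split the positions in the consideration set into groups $I_0$ and $I_1$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. For $\iota\in\{-1,0,1\}$, define a mixture by drawing $x$ as above and setting
$$a_k=(1-x)\frac{\mathbf 1\{k\in I_0\}}{|I_0|},\qquad b_k=(1+x)\frac{\mathbf 1\{k\in I_1\}}{|I_1|},\qquad z_k=\frac{1+\iota y_w}2\quad(k\in I_w).$$
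The zero weights are understood as a limit. Mixing each normalized weight vector with an arbitrarily small multiple of the uniform vector gives positive weights that satisfy (3). For fixed $n$ and $K$, the laws of the data and the targets converge as this multiple tends to zero, so Lemma 2 applies to the limit. By (14), the target is $\iota\Delta_\ell$.

Let $\bar W_1$ be the treated fraction of $I_1$ and let $\bar W_0$ be the control fraction of $I_0$. Put $\upsilon=(\bar W_1-\bar W_0)/(\bar W_1+\bar W_0)$, with $\upsilon=1$ if the denominator is zero. Hoeffding's inequality gives $\mathbb E\,\upsilon^{2\ell}=O(K^{-\ell})$.

The law of $(X,W,k^*)$ does not depend on $\iota$. Suppose that $\bar W_1+\bar W_0>0$. Given $W$ and a treated exposed item, Bayes' rule shows that the mean of $2Y-1$ is
$$\iota\,\frac{\mathbb E_x[y_1(1+x)/(1+x\upsilon)]}{\mathbb E_x[(1+x)/(1+x\upsilon)]}.$$
The denominator is at least $(1-t)/2$. In the numerator, use
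$$\frac1{1+x\upsilon}=\sum_{m<\ell}(-x\upsilon)^m+\frac{(-x\upsilon)^\ell}{1+x\upsilon}.$$
By (14), the first $\ell$ terms contribute zero. The conditional mean is therefore $O(|\upsilon|^\ell)$. The same argument with $y_0(1-x)$ covers a control exposed item. If $\bar W_1+\bar W_0=0$, the bound is trivial.

Under $\iota=0$, the response is a fair coin given $(X,W,k^*)$. By the chain rule, the Kullback–Leibler divergence of the data law under $\iota=\pm1$ from that under $\iota=0$ is $O(nK^{-\ell})=o(1)$. For every estimator with values in $[-1,1]$, the average risk under $\iota=\pm1$ is therefore
$$\tfrac12\,\mathbb E_{\iota=0}\big[(\hat\tau-\Delta_\ell)^2+(\hat\tau+\Delta_\ell)^2\big]+o(1)\ge\Delta_\ell^2-o(1).$$
Lemma 2 gives $\liminf R_t\ge\Delta_\ell^2$. ∎
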